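\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newproof{mainproof}{Proof of Theorem \ref{sharp}}

\begin{document}
\begin{frontmatter}

\title{Householder representation of linear subspaces\\ with an asymptotically optimal number of bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Irving's banded Householder form stores an $n$-dimensional subspace of $\R^m$ in $n(m-n)$ real parameters. We replace this count of parameters by a count of bits. For every $0<\eps<1$, any subspace can be stored with error $\eps$ in the sine of the largest principal angle using $n(m-n)(\log_2(1/\eps)+o(1))$ bits. The last term tends slowly to zero as $m\to\infty$, uniformly in $n$ and $\eps$, and no fixed-length format can use fewer than $n(m-n)\log_2(1/\eps)$ bits. The representation is a banded Householder product together with a permutation and some shorter reflections. In exact arithmetic it is found in deterministic polynomial time and applied to a vector, directly from the bits, in $O(n(m-n))$ operations. A banded product alone, with fixed point entries, comes within five bits per parameter of the optimum in every dimension.
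\end{abstract}

\end{frontmatter}

An $n$-dimensional subspace of $\R^m$ has $nk$ degrees of freedom, where $k=m-n$. Irving \cite{irving} showed that this many numbers suffice to store an orthonormal basis in a form that is cheap to apply. His theorem writes every $A\in\R^{m\times n}$ as $G\binom{B}{0}$, with $B$ square and $G=H_1\cdots H_n$ a product of banded reflections
\begin{equation}\label{band}
H_i=I-\frac{2v_iv_i^T}{v_i^Tv_i},\qquad
v_i=(\underbrace{0,\dots,0}_{i-1},1,w_i^T,\underbrace{0,\dots,0}_{n-i})^T,\qquad w_i\in\R^k .
\end{equation}
Other minimal parametrizations are compared in \cite{shepard}. Counting parameters does not tell us how long each one must be. Rounding the entries of $w_i$ to multiples of $h$ moves $H_i$ by at most $h\sqrt k$, so the triangle inequality guarantees only an error of $nh\sqrt k$ in $G$. For entries of size $k^{-1/2}$, this estimate asks for about $\log(n/\eps)$ bits per entry to reach an error $\eps$. (Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm.)

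We therefore look for the shortest description of an exactly orthogonal $G$ such that, for some $B\in\R^{n\times n}$,
\begin{equation}\label{fact}
A=G\begin{pmatrix}B\\0\end{pmatrix}+E,\qquad |Ex|\le\eps|Ax|\quad\text{for all }x\in\R^n .
\end{equation}
Throughout, $V$ is an $n$-dimensional space containing the range of $A$, the columns of $Z\in\R^{m\times k}$ are an orthonormal basis of $V^\perp$, and $U=(u_1,\dots,u_n)$ consists of the first $n$ columns of $G$. Then $\|Z^TU\|$ is the sine of the largest principal angle between $V$ and the range of $U$. If $\|Z^TU\|\le\eps$, then (\ref{fact}) holds with $B=U^TA$, and for $A$ of full rank this condition is also necessary.

A routine volume argument shows what to aim for. Let $n\le k$, fix $U$, and take $Z$ uniformly at random. Then $X=Z^TU$ has density proportional to $\det(I-X^TX)^{-1/2}$ on $\|X\|<1$ \cite[Prop.~7.3]{eaton}; see also \cite{absil}. For $\eps<1$ the density at $\eps X$ is at most the density at $X$, so $\|X\|\le\eps$ has probability at most $\eps^{nk}$. Hence any format of fixed length that achieves (\ref{fact}) for all $A$ needs at least
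\begin{equation}\label{lower}
nk\log(1/\eps)\quad\text{bits.}
\end{equation}
Szarek's entropy estimates \cite{szarek,pajor} show that $nk(\log(1/\eps)+O(1))$ bits suffice, and Dai, Liu and Rider \cite{dai} analyze random codebooks for the average chordal error. Such codebooks are unstructured lists of exponential size. Fast quantizers have been built from Givens angles \cite{roh}, from the matrix logarithm \cite{vidal}, and, for lines, from a subdivision of the cube \cite{cube}. We know of no efficient quantizer that has been proved to approach (\ref{lower}) for general $n$. Our main theorem gives one, and it keeps the $O(nk)$ cost of Irving's matrix-vector product.

We count exact operations on real numbers, including comparisons, square roots, integer parts, and base 2 logarithms and powers. Reading or writing an integer field of $f$ bits counts as $1+f/\log(2/\eps)$ operations. All implied constants are absolute.

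\begin{theorem}\label{sharp}
There are numbers $\eta_m\le5$, with $\eta_m=O((\log m)^{-1/4})$, for which the following holds. If $1\le n\le m/2$ and $0<\eps<1$, every $A\in\R^{m\times n}$ has a factorization (\ref{fact}) with
\begin{equation*}
G=P\,R_1\cdots R_n\,H_1\cdots H_n .
\end{equation*}
Here $P$ is a permutation matrix, $R_i$ is the identity or a reflection acting on the last $n-i+1$ coordinates, and $H_i$ has the form (\ref{band}). All the factors are determined by $m$, $n$, $\eps$ and a string of
\begin{equation*}
\big\lfloor n(m-n)\big(\log(1/\eps)+\eta_m\big)\big\rfloor
\end{equation*}
bits. The string can be found deterministically in $O(nm^3)$ operations. From it, $Gx$ and $G^Tx$ can be computed in $O(n(m-n))$ operations with a workspace of $O(m)$ numbers.
\end{theorem}

We will choose the columns $u_i$ one at a time. The errors already made determine a quadratic cone of acceptable choices for the next column, and the cost of naming a point in that cone is essentially a log determinant. These costs telescope to (\ref{lower}).

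The difficulty is that the decoder does not know the cone. Coding against an error measure known only to the encoder was studied by Martinian, Wornell and Zamir \cite{mwz}. Harbuzova, Ordentlich and Polyanskiy \cite{hop} obtain a log determinant rate for all quadratic error measures from one random codebook, nonconstructively. We need an explicit worst case statement, which the next two lemmas provide. The first uses the standard greedy construction of nets for geometric set systems \cite[chap.~10]{matousek}. The second rounds successively along a triangular factor, as in Babai's algorithm \cite{babai}.

Let $\ball_d\subset\R^d$ be the ball of radius $\sqrt{d+2}$ about the origin, so that a uniform point of $\ball_d$ has covariance $I$. A \emph{target} is a set
\begin{equation*}
T=\{x\in\mu+X\ball_d:\ q(x)\ge0\},
\end{equation*}
where $X$ is invertible and $q$ is a polynomial of degree at most two with mean zero on the ellipsoid $\mu+X\ball_d$. If $\sigma_j$ are the singular values of $X$, put
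\begin{align*}
\lambda(X,x)&=-\log|\det X|+\tfrac12(|x|^2-d)\log e,\\
\psi(X)&=\sum_j\log(\sigma_j+\sigma_j^{-1})=\log\det(I+XX^T)-\log|\det X| .
\end{align*}
Note that $\psi(X)=\psi(X^{-1})\ge1$ and $\psi(X)\ge\sum_j|\log\sigma_j|$.

\begin{lemma}\label{block}
Let $\ell\ge4$ be an integer and $0<h\le1$. There are prefix codes for certain points of $\R$ and of $\R^\ell$, depending only on $\ell$ and $h$, with these properties.
\begin{enumerate}
\item[(a)] If $d=1$ and $0<X\le\ell$, then $T$ contains a point $x$ with a codeword of length at most $\lambda(X,x)+O(\log\ell+\log\psi(X/h))$.
\item[(b)] If $d=\ell$, $\|X\|\le\ell$, $|\mu|\le\ell^2$ and $\psi(X/h)\le\ell^2$, then $T$ contains a point $x$ with a codeword of length at most $\lambda(X,x)+O(\log\ell)$.
\end{enumerate}
The codes use a table that depends only on $\ell$. Building the table and finding $x$ each take $2^{O(\ell^6)}$ operations. A codeword has $O(d)$ fields, from which $x$ is recovered in $O(d)$ operations.
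\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{half}
\vol T\ge\frac{|\det X|\vol\ball_d}{128d^2}.
\end{equation}
We may assume that the maximum of $|q|$ on the ellipsoid is 1, attained at $x^*$. Let $\xi$ be uniform on the ellipsoid and $\phi(t)=q(\xi+t(x^*-\xi))$. Lagrange interpolation expresses $\phi(1)=\pm1$ in terms of the values at $t=0,\frac1{4d},\frac1{2d}$, with coefficients of absolute sum at most $32d^2$. For these $t$, the point $\xi+t(x^*-\xi)$ is uniform on a part of the ellipsoid of relative volume $(1-t)^d\ge\frac12$. Since $q$ has mean zero,
\begin{equation*}
1\le64d^2\,\Ex|q(\xi)|=128d^2\,\Ex\max(q(\xi),0)\le128d^2\Pr(q(\xi)\ge0),
\end{equation*}
which is (\ref{half}).

(a) The target consists of at most two intervals, so by (\ref{half}) it contains one of length $X/128$. It therefore contains a multiple $x$ of $2^{-b}$, where $b=\max(0,\lceil\log(128/X)\rceil)=-\log X+O(\log\ell)$. An integer $a$ has a prefix code of length $2\log(|a|+2)+O(1)$ \cite{elias}. Write $b-\lceil\log(1/h)\rceil$ and $\lfloor x\rfloor$ in this code, followed by the $b$ fractional bits of $x$. The first integer has absolute value at most $\psi(X/h)+O(\log\ell)$, and the second takes at most $\frac12x^2\log e+O(1)$ bits. This proves (a).

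(b) Every $x\in T$ has $|x|<2\ell^2$, so $j=\lfloor|x|^2\rfloor+1$ is at most $4\ell^4$. Let $\beta_j$ be the volume of the ball of radius $\sqrt j$ about the origin. Since $\beta_j/\vol\ball_\ell\le(j/\ell)^{\ell/2}\le e^{(j-\ell)/2}$, it suffices by (\ref{half}) to describe some $x\in T$ in
\begin{equation}\label{goal}
\log(\beta_j/\vol T)+O(\log\ell)\quad\text{bits.}
\end{equation}
For $\theta\le\ell^{-2}$, the cells of the grid $\theta\Z^\ell$ that meet this ball lie within radius $(1+1/\ell)\sqrt j$, so there are at most $e\beta_j/\theta^\ell$ of them.

\emph{The table.} Let $\delta=2^{-C_0\ell^3}$ for a large integer constant $C_0$. A set $Y\subset[-2\ell^2,2\ell^2]^\ell$ defined by two quadratic inequalities meets each line in $O(1)$ intervals. Replacing integrals by sums, one coordinate at a time, gives
\begin{equation*}
\big|\delta^\ell\,\#(Y\cap\delta\Z^\ell)-\vol Y\big|\le\delta\,2^{O(\ell\log\ell)} .
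\end{equation*}
The sets $Y$ used below have volume at least $2^{-O(\ell^3)}$, with a constant independent of $C_0$. We fix $C_0$ so that each contains at least $\frac12\delta^{-\ell}\vol Y$ grid points.

The cube $[-2\ell^2,2\ell^2]^\ell$ contains $s=2^{O(\ell^4)}$ grid points. Quadratic polynomials form a space of dimension at most $\ell^2$, so one inequality cuts out at most $(s+1)^{\ell^2}$ subsets of these points \cite[chap.~10]{matousek}. The subsets can be listed by adding the points one at a time and testing each pattern with a linear program in the coefficients. Thus the family $\mathcal F$ of subsets cut out by two inequalities has $2^{O(\ell^6)}$ members and can be listed in $2^{O(\ell^6)}$ operations.

For $1\le j\le4\ell^4$, let $\Omega_j$ be the set of grid points with $j-1\le|x|^2<j$, and let $\mathcal F_j$ be the restriction of $\mathcal F$ to $\Omega_j$. Let $\Omega_0$ be the set of grid points in $[0,1)^\ell$, and let $\mathcal F_0$ consist of the members of $\mathcal F$ reduced modulo $\Z^\ell$. For each $j\ge0$ and each integer $0\le p\le\lceil\log s\rceil$, we build a list $\mathcal N_{j,p}\subset\Omega_j$ that meets all members of $\mathcal F_j$ of density at least $2^{-p}$ in $\Omega_j$. Some point always lies in at least a fraction $2^{-p}$ of those not yet met, so greedy selection gives $\#\mathcal N_{j,p}=O(2^p\ell^6)$. A point of $\mathcal N_{j,p}$, together with $j$ and $p$, is then named by $p+O(\log\ell)$ bits. For each $j\ge1$ we also list the cells of $\ell^{-2}\Z^\ell$ that meet the ball of radius $\sqrt j$.

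\emph{The codewords.} The singular values of $X$ lie between $h2^{-\ell^2}$ and $h2^{\ell^2}$. Suppose first that $h2^{2\ell^2}>\ell^{-2}$. Then $\vol T\ge2^{-O(\ell^3)}$, and we take $Y=T$. Some $\Omega_j$ with $j\ge1$ holds at least a fraction $1/(4\ell^4)$ of the grid points of $T$. Since $\#\Omega_j\le e\beta_j/\delta^\ell$, the density of $T$ in $\Omega_j$ is at least $\vol T/(8e\ell^4\beta_j)$. The least $p$ for which the density is at least $2^{-p}$ gives a point of $T\cap\mathcal N_{j,p}$ satisfying (\ref{goal}).

Otherwise, let $b\ge0$ be the largest integer with $\rho=\ell^{-2}2^{-b}\ge h2^{2\ell^2}$. The ellipsoid has diameter less than $\rho$, so an integer translate $Y$ of $T/\rho$ lies in $[0,2)^\ell$. Again $\vol Y\ge2^{-O(\ell^3)}$. The grid points of $Y$ remain distinct modulo $\Z^\ell$, and so have density at least $\frac12\rho^{-\ell}\vol T$ in $\Omega_0$. Hence $T$ contains a point
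\begin{equation*}
x=\rho(a+\omega),\qquad a\in\Z^\ell,\quad\omega\in\mathcal N_{0,p},\quad p\le\log(\rho^\ell/\vol T)+2 .
\end{equation*}
Write down $\omega$, the number $j=\lfloor|x|^2\rfloor+1$, the index of the half-open cell of $\ell^{-2}\Z^\ell$ containing $x$, and the coordinates of $a$ modulo $2^b$. These data determine $x$. They take $p+\log(\beta_j\ell^{2\ell})+b\ell+O(\log\ell)$ bits, which is within (\ref{goal}).

To find $x$, run through the table. In the second case each $\omega$ gives at most $2^\ell$ candidates within distance less than $\rho$ of $\mu$. Among the candidates in $T$, keep one that minimizes the codeword length minus $\lambda(X,x)$.
\qed\end{proof}

\begin{lemma}\label{vector}
Let $\ell\ge4$, $0<\eps<1$ and $N\ge C_1\ell^{12}$, where $C_1$ is a large constant. Let
\begin{equation*}
L=\begin{pmatrix}L_1&0\\ \ast&L_2\end{pmatrix}\in\R^{N\times N}
\end{equation*}
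be lower triangular with positive diagonal, and put $f(z)=|z|^2-|L^{-1}z|^2$. Suppose that
\begin{equation}\label{shape}
\|L\|\le\ell,\qquad\psi(L_1)+\psi(L_2/\eps)\le16N,
\end{equation}
and that $z_0\in\R^N$ satisfies
\begin{equation}\label{center}
|L^{-1}z_0|^2\le2N/\ell^2,\qquad f(z_0)+\tr(LL^T)-N=N/\ell^3 .
\end{equation}
Then at most $N$ uses of Lemma~\ref{block} and $O(N^3)$ further operations produce a vector $z$ with $f(z)>0$ and a self-delimiting description of $z$ of length at most
\begin{equation*}
-\log\det L+O\Big(\frac{N\log\ell}{\ell}\Big).
\end{equation*}
The description has $O(N)$ fields. From these, $\ell$, $\eps$ and the orders of $L_1$ and $L_2$, the vector $z$ is recovered in $O(N)$ operations.
\end{lemma}
\begin{proof}
If $X$ is invertible and block triangular with diagonal blocks $X_t$, then
\begin{equation}\label{super}
\sum_t\psi(X_t)\le\psi(X).
\end{equation}
This is a known determinant inequality \cite{lin}. To see it, recall that $\det(I+XX^T)$ is the sum of the squares of all minors of $X$. The minors that use equally many rows and columns from each block already contribute $\prod_t\det(I+X_tX_t^T)$.

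Give the coordinates of $L_1$ the scale $h=1$ and those of $L_2$ the scale $h=\eps$. Cut each of the two groups into consecutive blocks of length $\ell$, and treat the fewer than $2\ell$ remaining coordinates singly. Put $y_0=L^{-1}z_0$. We construct $z=L(y_0+y)$ by choosing $y$ from left to right.

Let $y^{(t)}$ consist of the first $t$ entries of $y$, padded with zeros. If $K$ is an interval of coordinates beginning at $t+1$, then
\begin{equation}\label{piece}
z_K=\mu_K+L_{KK}y_K,\qquad\mu_K=(z_0+Ly^{(t)})_K .
\end{equation}
On reaching a block $K$, we keep it whole if $|\mu_K|\le\ell^2$ and $\psi(L_{KK}/h)\le\ell^2$. Otherwise we split it into single coordinates. One bit records the decision. Call the resulting intervals \emph{pieces}. On a piece of length $d$ we will have $y_K\in\ball_d$. Consequently $|y|^2\le3N$ and $|y_0+y^{(t)}|\le3\sqrt N$ throughout.

Put $\Delta=L^TL-I$, so that $\|\Delta\|\le\ell^2$, and consider
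\begin{equation*}
F_t=(y_0+y^{(t)})^T\Delta(y_0+y^{(t)})+\sum_{j>t}\Delta_{jj} .
\end{equation*}
Then $F_0=N/\ell^3$ and $F_N=f(z)$. Across a piece $K$ this quantity changes by
\begin{equation*}
q=y_K^T\Delta_{KK}y_K-\tr\Delta_{KK}+2y_K^T\big(\Delta(y_0+y^{(t)})\big)_K .
\end{equation*}
On $\ball_d$ the polynomial $q$ has mean zero and absolute value $O(\ell^3\sqrt N)$. By (\ref{piece}), both $q\ge0$ and $q\le0$ define targets for $z_K$ to which Lemma~\ref{block} applies. We use the first if $F_t<F_0$ and the second otherwise. By induction $|F_t-F_0|=O(\ell^3\sqrt N)$ at the end of every piece. For large $C_1$ this gives
\begin{equation*}
0<f(z)<2N/\ell^3 .
\end{equation*}

It remains to add up the lengths. Summing (\ref{piece}) over the original blocks gives $\sum|\mu_K|^2\le2|z|^2+2\ell^2|y|^2\le24\ell^2N$. Together with (\ref{shape}) and (\ref{super}), this shows that at most $40N/\ell^2$ blocks are split. So there are $O(N/\ell)$ pieces, and since $|y_K|^2\le d+2$ on each, $|y|^2\le N+O(N/\ell)$. It follows that
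\begin{equation*}
|z|^2=f(z)+|y_0+y|^2\le N+O(N/\ell).
\end{equation*}
The terms $\lambda(L_{KK},z_K)$ therefore sum to at most $-\log\det L+O(N/\ell)$. For the error terms, use $\log\psi\le\log\ell+\psi/\ell$ on each single coordinate, and then (\ref{shape}) and (\ref{super}) again. Including the decision bits, they sum to $O(N\log\ell/\ell)$.
\qed\end{proof}

\begin{mainproof}
Theorem~\ref{fixed} below, whose proof is independent, gives the result with 5 in place of $\eta_m$ and $P=R_i=I$. We may therefore assume that $m$ exceeds any fixed constant. Let $\ell=\lfloor\gamma(\log m)^{1/6}\rfloor$, where $\gamma>0$ is so small that the operation counts $2^{O(\ell^6)}$ in Lemma~\ref{block} are at most $m$. Then $\ell\ge4$ and $m/2\ge C_1\ell^{12}$. Replacing $\eps$ by $\min(\eps,1-1/\ell)$ changes $\log(1/\eps)$ by $O(1/\ell)$, so we also assume $\eps\le1-1/\ell$.

\emph{The permutation.} We select rows of $Z$ by greedy deletion, in the manner of \cite{dehoog}. If $p>k$ vectors $a_j\in\R^k$ have $Q=\sum a_ja_j^T$ invertible, then $\sum_j\det(Q-a_ja_j^T)=(p-k)\det Q$. Some deletion thus retains a fraction $(p-k)/p$ of the determinant. Starting from $Z^TZ=I$ and deleting $n$ rows, we reach a square submatrix $Z_J$ with
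\begin{equation}\label{pivot}
\det(Z_J^TZ_J)\ge\binom mn^{-1}\ge2^{-m}.
\end{equation}
Let the first $k$ columns of $P$ be the $e_j$ with $j\in J$, followed by the other coordinate vectors, each group in increasing order. Recording the deleted rows takes $n\lceil\log m\rceil$ bits.

\emph{The reflections.} Set $G_0=P$. Suppose that $G_i=(u_1,\dots,u_i,W)$ is known, where $0\le i<n$. The matrix $W$ has $N=m-i$ columns. Call its first $k$ columns \emph{fine} and its last $r=n-i$ columns \emph{coarse}. Below we choose a nonzero $z\in\R^N$, which we regard as occupying coordinates $i+1,\dots,m$.

Let $R_{i+1}$ be the usual Householder reflection taking the coarse part of $z$ to a multiple of $e_{i+k+1}$, or the identity if that part vanishes. Then $R_{i+1}z$ is supported on coordinates $i+1,\dots,i+k+1$. The usual Householder reflection $H_{i+1}$ taking it to a multiple of $e_{i+1}$ has the form (\ref{band}). Put $G_{i+1}=G_iR_{i+1}H_{i+1}$. The first $i$ columns are unchanged, and the next is
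\begin{equation*}
u_{i+1}=\pm Wz/|z| .
\end{equation*}
For $j<j'$, the matrices $H_j$ and $R_{j'}$ act on disjoint coordinates. Hence $G_i=PR_1\cdots R_iH_1\cdots H_i$, and $G=G_n$ has the required form. The product $H_1\cdots H_i$ preserves the span of $e_1,\dots,e_{i+k}$, and every $R_j$ fixes $e_1,\dots,e_k$. Therefore
\begin{equation}\label{span}
\text{the span of the first $i+k$ columns of $G_i$ contains $e_j$ for all $j\in J$.}
\end{equation}

\emph{The cone.} Define
\begin{equation*}
S_i=\sum_{j\le i}(Z^Tu_j)(Z^Tu_j)^T,\qquad D_i=\frac{\det(I-S_i)}{\det(\eps^2I-S_i)} .
\end{equation*}
We maintain the conditions
\begin{equation}\label{inv}
S_i\prec\eps^2I,\qquad\eps^{2k}D_i\le\prod_{j=0}^{i-1}\frac{m-j}{n-j}.
\end{equation}
They hold for $i=0$, and for $i=n$ the first gives $\|Z^TU\|<\eps$. The product is at most $\binom mn\le2^m$.

Put $M=Z^TW$, so that $MM^T=I-S_i$, and let
\begin{equation*}
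K=M^T(\eps^2I-S_i)^{-1}M,\qquad\Pi=M^T(I-S_i)^{-1}M .
\end{equation*}
The matrix $K$ has rank $k$, and $\Pi$ is the orthogonal projector onto its range. The nonzero eigenvalues of $K$ are $(1-\sigma)/(\eps^2-\sigma)\ge\eps^{-2}$, where $\sigma$ runs over the eigenvalues of $S_i$. Their product is $D_i$. Let $\tau\le\eps^2k$ be the sum of their reciprocals, and set
\begin{equation*}
c=\max\Big(\frac r{N-\tau},\frac1{\ell^2}\Big),\qquad\Gamma=K+c(I-\Pi).
\end{equation*}
Since $N-\tau\ge r+k/\ell\ge r(1+1/\ell)$, we have $r/N\le c\le\ell/(\ell+1)$.

We claim that any $z$ with $z^T\Gamma z<|z|^2$ preserves (\ref{inv}). Write $s=z/|z|$, $\kappa=s^TKs$ and $\nu=s^T\Pi s$, so that $\kappa+c(1-\nu)<1$. We have $S_{i+1}=S_i+(Ms)(Ms)^T$, and $\kappa<1$ implies $S_{i+1}\prec\eps^2I$. The determinant formula for a rank one update gives
\begin{equation}\label{update}
D_{i+1}=\frac{1-\nu}{1-\kappa}\,D_i\le\frac{D_i}c\le\frac Nr\,D_i,
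\end{equation}
which proves the claim.

\emph{Finding a point of the cone.} Reorder the $N$ coordinates so that the coarse ones come first, and use the subscripts 1 and 2 for coarse and fine. Let $\Gamma^{-1}=LL^T$ be the Cholesky factorization. The cone is then $f(z)>0$ in the notation of Lemma~\ref{vector}, and we check the hypotheses of that lemma. Since $\Gamma\succeq cI\succeq\ell^{-2}I$, we have $\|L\|\le\ell$.

Next, $\tr\Gamma^{-1}=\tau+r/c\le N$. Choose $z_0$ in the null space of $K$ with
\begin{equation*}
(1-c)|z_0|^2=N+N/\ell^3-\tr\Gamma^{-1}.
\end{equation*}
This is the equality in (\ref{center}), and $|L^{-1}z_0|^2=c|z_0|^2$. If $c=r/(N-\tau)$, then $\tr\Gamma^{-1}=N$ and $c/(1-c)\le\ell$, so $c|z_0|^2\le N/\ell^2$. If $c=\ell^{-2}$, then $c|z_0|^2\le(1+\ell^{-3})N/(\ell^2-1)\le2N/\ell^2$. Thus (\ref{center}) holds.

The bound on $\psi$ is the reason for $P$ and the $R_i$. Let $M_2$ be the square matrix formed by the fine columns of $M$. By (\ref{span}),
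\begin{equation*}
\eps^2I+M_2M_2^T\succeq S_i+M_2M_2^T\succeq Z_J^TZ_J .
\end{equation*}
The matrix $\Gamma'=K+I-\Pi$ dominates both $I$ and $\eps^{-2}M^TM$, hence also their average. So (\ref{pivot}) gives $\det(\eps^2\Gamma'_{22})\ge2^{-k}\det(\eps^2I+M_2^TM_2)\ge4^{-m}$. The ratio $\det\Gamma/\det\Gamma_{22}=1/\det((\Gamma^{-1})_{11})$ is monotone in $\Gamma$, and $\Gamma\preceq\Gamma'$. Hence $\det\Gamma_{22}\ge c^r\det\Gamma'_{22}$. Since $c^r\ge(r/N)^r\ge2^{-m}$, we obtain
\begin{equation*}
\det(\eps^2\Gamma_{22})\ge8^{-m}.
\end{equation*}
The eigenvalues of $\Gamma$ and (\ref{inv}) give
\begin{gather*}
\eps^{2k}\det\Gamma\le2^m,\qquad\det(I+\eps^2\Gamma)\le2^N\eps^{2k}D_i\le4^m,\\
\det(I+\Gamma^{-1})\le2^Nc^{-r}\le4^m .
\end{gather*}
The last two bounds pass to principal submatrices by interlacing. Now $L_1L_1^T=(\Gamma^{-1})_{11}$ and $(L_2L_2^T)^{-1}=\Gamma_{22}$, so
\begin{align*}
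\psi(L_1)&=\log\det\big(I+(\Gamma^{-1})_{11}\big)+\tfrac12\log\frac{\det\Gamma}{\det\Gamma_{22}}\le2m+2m,\\
\psi(L_2/\eps)&=\log\det(I+\eps^2\Gamma_{22})-\tfrac12\log\det(\eps^2\Gamma_{22})\le2m+\tfrac32m .
\end{align*}
As $N\ge m/2$, this proves (\ref{shape}). We take $z$ from Lemma~\ref{vector} and append its description to the string.

\emph{The length.} Apart from $O(m\log\ell/\ell)$ bits, this step costs
\begin{equation*}
-\log\det L=\frac12\log D_i+\frac r2\log c
\le\frac{n-i}2\log D_i-\frac{n-i-1}2\log D_{i+1},
\end{equation*}
by (\ref{update}) and $c<1$. The sum over $i$ telescopes to $\frac n2\log D_0=nk\log(1/\eps)$. Since $m\le2k$, all remaining bits, including those for $P$, amount to $O(\log\ell/\ell)=O((\log m)^{-1/4})$ per parameter. The string is self-delimiting, so it can be padded to the stated length.

\emph{The cost.} Computing $Z$, deleting a row, and choosing one $z$ each take $O(m^3)$ operations. To apply $G=PR_1H_1\cdots R_nH_n$ or its transpose, build the table and scan the string once to locate the $n$ descriptions. Then recover the vectors $z$ one at a time in the order needed, and apply the two reflections belonging to each in $O(m)$ operations. The string has $O(nk)$ fields and $O(nk\log(2/\eps))$ bits, so the total is $O(nk)$ operations. The table, the $n$ locations and the current vectors occupy $O(m)$ numbers.
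\qed\end{mainproof}

In other words, for each $b>0$, a budget of $b$ bits per parameter gives a worst case error of $(1+o(1))2^{-b}$ as $m\to\infty$, and by (\ref{lower}) no format does better than $2^{-b}$.

The convergence in Theorem~\ref{sharp} is too slow for matrices of realistic size. For these it is better to accept a few more bits per parameter. We can then dispense with the table, the permutation and the $R_i$, and keep exactly the form (\ref{band}) with fixed point entries.

\begin{theorem}\label{fixed}
Let $1\le n<m$, $h>0$ and $\eps=h(\sqrt n+\sqrt{m-n})$. Every $A\in\R^{m\times n}$ has a factorization (\ref{fact}) in which $G=H_1\cdots H_n$ has the form (\ref{band}) and
\begin{equation*}
w_i\in h\Z^k,\qquad\|w_i\|_1\le\sqrt k+kh .
\end{equation*}
The $w_i$ can be found deterministically in $O(nm^3)$ operations. If $n\le m/2$ and $\eps<1$, they can be stored, with $O(1)$ fields per entry, in at most $n(m-n)(\log(1/\eps)+5)$ bits.
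\end{theorem}
\begin{proof}
\emph{One reflection.} Number the coordinates of $\R^{k+1}$ from 0. For $w\in\R^k$ put $Y=(1-|w|^2,2w)$, so that $|Y|=1+|w|^2$. The reflection with vector $(1,w)$ takes $e_0$ to $-s$, where $s=Y/|Y|$. We claim that for every singular positive semidefinite $X$ there is $w\in h\Z^k$ with $\|w\|_1\le\sqrt k+kh$ and
\begin{equation}\label{one}
s^TXs\le h^2\tr X .
\end{equation}

Let $(t_0,t)$ be a unit null vector of $X$ with $t_0\ge0$. For $\alpha\ge0$, round the entries of $\alpha t$ independently and without bias to adjacent multiples of $h$. The $j$th entry of the resulting vector $w$ equals $a_j$ or $b_j=a_j+h$, with probabilities $1-p_j$ and $p_j$. The function
\begin{equation*}
\varphi(\alpha)=\Ex|w|^2+2\alpha t_0-1
\end{equation*}
is convex and piecewise linear, with $\varphi(0)=-1$ and $0\le\varphi(1/(1+t_0))\le kh^2/4$. By convexity it has a root $\alpha\le1/(1+t_0)$ within $h\sqrt k/4$ of that endpoint. There are $O(k)$ breakpoints in this range, so the root can be found in $O(k\log2k)$ operations. With this $\alpha$,
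\begin{equation*}
\Ex Y=2\alpha(t_0,t),
\end{equation*}
and every outcome has $\|w\|_1\le\sqrt k+kh$.

Changing the $j$th entry of $w$ from $a_j$ to $b_j$ adds $hd_j$ to $Y$, where $d_j=2e_j-(a_j+b_j)e_0$. The covariance of $Y$ is therefore $h^2\sum_jp_j(1-p_j)d_jd_j^T$. It has the same norm as the Gram matrix
\begin{equation*}
h^2\big(\operatorname{diag}(4p_j(1-p_j))+\chi\chi^T\big),\qquad\chi_j=\sqrt{p_j(1-p_j)}\,(a_j+b_j).
\end{equation*}
The identity $(1-p_j)a_j^2+p_jb_j^2-\chi_j^2=((1-p_j)a_j-p_jb_j)^2$ shows that $|\chi|^2\le\Ex|w|^2$. So the norm is at most $h^2\Ex|Y|$, and since $X\,\Ex Y=0$,
\begin{equation*}
\Ex\big(Y^TXY-h^2|Y|\tr X\big)\le0 .
\end{equation*}
Fix the entries of $w$ one at a time without increasing the conditional expectation, which can be computed in $O(k^2)$ operations each time. The outcome satisfies (\ref{one}), because $|Y|\ge1$.

\emph{The product.} We control $S_i=\sum_{j\le i}(Z^Tu_j)(Z^Tu_j)^T$ with the upper barrier of Batson, Spielman and Srivastava \cite{bss}. Put $\delta=h\eps/\sqrt n$ and $\theta_i=h\eps\sqrt k+i\delta$, so that $\theta_n=\eps^2$ and $k/\theta_0+1/\delta=h^{-2}$. We maintain
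\begin{equation}\label{barrier}
S_i\prec\theta_iI,\qquad\tr(\theta_iI-S_i)^{-1}\le k/\theta_0,
\end{equation}
which holds for $i=0$. Assume it for $i-1$, and let
\begin{equation*}
T=(\theta_iI-S_{i-1})^{-1},\qquad Q=T+\frac{T^2}{\delta\tr T^2}.
\end{equation*}
The inequality $(x+\delta)^{-1}+\delta(x+\delta)^{-2}\le x^{-1}$ for $x>0$ gives $\tr T+\delta\tr T^2\le k/\theta_0$. In particular $\tr Q\le h^{-2}$.

Let $M_i$ consist of columns $i,\dots,i+k$ of $Z^TH_1\cdots H_{i-1}$. It is a $k\times(k+1)$ matrix of norm at most 1, so $X=M_i^TQM_i$ is singular and $\tr X\le h^{-2}$. Choose $w_i$ by (\ref{one}). The later reflections fix $e_i$, so $u_i=H_1\cdots H_ie_i$. The vector $g=Z^Tu_i=-M_is$ satisfies $g^TQg\le1$, that is,
\begin{equation*}
g^TT^2g\le(1-g^TTg)\,\delta\tr T^2 .
\end{equation*}
This forces $g^TTg<1$, and so $S_i\prec\theta_iI$. By the Sherman--Morrison formula,
\begin{equation*}
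\tr(\theta_iI-S_i)^{-1}=\tr T+\frac{g^TT^2g}{1-g^TTg}\le\tr T+\delta\tr T^2\le k/\theta_0 .
\end{equation*}
Thus (\ref{barrier}) holds for all $i$, and $\|Z^TU\|^2=\|S_n\|<\eps^2$.

\emph{The length.} If $n\le k$ and $\eps<1$, the integer entries $a$ of $w_i/h$ have mean absolute value at most $1+1/(h\sqrt k)\le3/\eps$. Write $3/\eps=2^bx$ with $b$ an integer and $1\le x<2$. As in Golomb coding \cite{golomb}, store the sign of $a$, the low $b$ bits of $|a|$, and $\lfloor|a|/2^b\rfloor$ in unary with a terminating bit. The mean length is at most
\begin{equation*}
b+2+x=\log(3/\eps)+2+x-\log x\le\log(3/\eps)+3<\log(1/\eps)+5 .
\end{equation*}
\qed\end{proof}

The $w_i$ stay bounded as $h\to0$, so a convergent subsequence recovers the exact factorization of \cite{irving}. Once the entries are unpacked, applying $G$ takes the same $4nk+O(n)$ flops as it does there.

Randomization brings the cost of construction close to the $O(mn^2)$ of \cite{irving} as well. Suppose $h\sqrt k\le1$, take $(t_0,t)$ to be any unit null vector of $M_i$ with $t_0\ge0$, and simply keep the random rounding. Then $\|Z^TU\|\le10h\sqrt m$ with probability at least $1-e^{-m}$. Indeed, $\|Z^TU\|\le\|\Xi\|$, where the columns $M_iY_i$ of $\Xi$ have conditional mean zero. For $|\xi|\le1$ we have $\sum_j(\xi^Td_j)^2\le4+\sum_j(a_j+b_j)^2\le13$. Hoeffding's lemma, applied one column at a time, gives $\Pr(x^T\Xi y>5h\sqrt m)\le e^{-50m/13}$ for fixed unit vectors $x,y$. Finally, $\|\Xi\|$ is at most twice the maximum of $x^T\Xi y$ over a fixed set of at most $9^m$ such pairs \cite[chap.~4]{vershynin}.

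The null vectors are cheap to update. Before step $i$, keep $n-i+1$ orthonormal vectors of $V$ orthogonal to $u_1,\dots,u_{i-1}$, expressed in the last $m-i+1$ columns of $H_1\cdots H_{i-1}$, with the $j$th supported on the first $j+k$ rows. The flipped LQ decomposition of \cite{irving} provides such vectors initially, and the first of them is a null vector of $M_i$. After applying $H_i$, rotate adjacent columns from left to right until the first row vanishes outside the last column, and discard that row and column. This restores the pattern in $O(mn)$ operations. The randomized construction therefore takes $O(mn(n+\log m))$ operations in all.

As in \cite{irving}, a subspace with $m/2<n<m$ can be stored through its complement. Apply either theorem to $Z$. The first $k$ columns $U'$ of the resulting $G$ satisfy $|U'^Tx|\le\eps|x|$ for $x\in V$, so (\ref{fact}) holds with $\binom0B$ in place of $\binom B0$. The bit counts and the lower bound (\ref{lower}) are unchanged.

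\section{Application}

The banded form was introduced to store the bases of low rank blocks in hierarchically semiseparable matrices \cite{irving}. Such blocks are already approximate, so the precision of a basis can be matched to the truncation error. Let $C$ be a block with $m$ rows and singular values $\sigma_1\ge\sigma_2\ge\cdots$, where $n\le m/2$ and $\sigma_{n+1}>0$. Let $V$ be spanned by its first $n$ left singular vectors. The retained and discarded parts of $C$ have orthogonal row spaces, so a stored basis $U$ with $\|Z^TU\|\le\eps$ gives
\begin{equation*}
\|C-UU^TC\|^2\le\sigma_{n+1}^2+\eps^2\sigma_1^2 .
\end{equation*}
With $\eps=\sigma_{n+1}/(4\sigma_1)$, the error exceeds the best possible rank $n$ error by less than $3.1\%$. The basis then takes at most $\log(\sigma_1/\sigma_{n+1})+7$ bits per parameter by Theorem~\ref{fixed}, and $\log(\sigma_1/\sigma_{n+1})+2+o(1)$ by Theorem~\ref{sharp}. At a relative truncation error of $1\%$, the first figure is below 14 bits for blocks of every size, against 32 bits in single precision.

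These are worst case bounds for the basis alone, since the coefficients $U^TC$ are stored separately. We have not run experiments or analyzed rounding errors inside the encoders.

\end{document}
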